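# Follow the Tangent: A Short Regret Proof for the Mixture-UCB Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from a mixture of generative models can give a better kernel-based score than sampling from any one of them. Rezaei, Farnia and Li (2025) introduced the Mixture-UCB-CAB algorithm to learn the best mixture of $m$ models online. They proved that its average regret after $T$ rounds is at most $4\Delta_L\sqrt{\beta m\log T/T}$, where $\Delta_L$ is the sensitivity of the loss and $\beta\ge4$ is the exploration parameter. We give a short proof of this theorem, under the same hypotheses and with $\sqrt{10}$ in place of $4$. The proof replaces the quadratic loss by its tangent at the samples gathered so far. After this replacement, the only concentration result needed is Hoeffding's inequality for scalar sums. Changing one line gives the same bound for Mixture-UCB-OGD, whose regret those authors left open.

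## 1 Introduction

Scores such as the kernel inception distance (KID) and the Rényi kernel entropy (RKE) evaluate a generative model through pairs of its samples. They reward diversity, so the best way to use several models may be to mix them. Rezaei et al. (2025) cast the search for the best mixture as a multi-armed bandit problem, in which the learner is judged by the loss of the whole collection of samples it has generated. Their main theorem (Theorem 2 of their paper) bounds the regret of the Mixture-UCB-CAB algorithm.

Their bound has the same form as the classical bound for the upper confidence bound (UCB) algorithm, but its proof is much longer, for two reasons. First, the estimated loss is quadratic in the data, and they control it uniformly over all mixtures through two applications of McDiarmid's inequality. Second, the final loss contains interactions between adaptively chosen samples. They decouple these using conditionally independent copies, total variation distance, Pinsker's inequality and the chain rule for mutual information. This raises a question: does a quadratic loss need any more probability theory than a linear one?

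### 1.1 Analyzing Mixture-UCB through Tangents

We show that it does not. We charge each new sample its value under the tangent of the loss at the current empirical distribution. By a deterministic identity, these charges add up to $T$ times the final loss, up to a logarithmic term. Nothing has to be decoupled, and the true loss of the mixture played in a given round never enters the proof.

The quadratic loss also need not be shown to concentrate. Up to an additive constant, every tangent we estimate is an average of scalar functions, one for each observed sample. Hoeffding's inequality and a union bound control all of them. The remainder is the usual UCB argument.

The contributions are:

- A self-contained, elementary proof of the regret bound for Mixture-UCB-CAB, with a smaller constant (Sections 4 and 5.1, Appendices A.1 and A.2).
- The same bound for Mixture-UCB-OGD (Section 5.2, Appendix A.3).

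## 2 Related Work

**Online Selection of Mixtures.** The problem, both algorithms and the theorem reproved here are due to Rezaei et al. (2025). We know of no earlier proof of that theorem other than theirs. Like them, we use optimism, a union bound over sample counts and a sum of confidence widths, but we invoke none of their results. Dibaei Nia and Farnia (2026) analyze a greedy variant under structural conditions that keep the mixture in the interior of the simplex. Their regret concerns the mixture weights rather than the gathered samples. Jafari and Farnia (2026) study prompt-dependent selection.

**Bandits with Convex Objectives.** Optimism and the summation of confidence widths are standard (Auer et al., 2002; Lattimore and Szepesvári, 2020). Lemma 1 below is the familiar recursion for the Frank–Wolfe method (Frank and Wolfe, 1956) with step size $1/(t+1)$, which also underlies kernel herding (Bach et al., 2012). Agrawal and Devanur (2014) and Berthet and Perchet (2017) used this recursion for bandits, and their analyses are the closest to ours. The former treat finite-dimensional outcomes and obtain dimension-dependent bounds. The latter assume confidence bounds for the gradient and measure the population loss at the proportions of pulls. Mixture-UCB-OGD has the form of their Upper-Confidence Frank–Wolfe rule. Derivatives of distributional objectives also appear in the bandit work of Carrasco and Cholaquidis (2026).

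We add two observations. The recursion, run on the empirical distribution itself, also analyzes Mixture-UCB-CAB, which is not a Frank–Wolfe method. Moreover, the tangents at observed samples are the only quantities that must be estimated. We estimate them by the standard device of leaving one sample out.

## 3 Preliminaries

Logarithms are natural and all functions are measurable. We write $[n]=\{1,\dots,n\}$, and $\delta_x$ for the point mass at $x$.

### 3.1 Quadratic Kernel Losses

Let $\kappa:\mathcal X^2\to[\kappa_0,\kappa_1]$ be a symmetric positive semidefinite kernel, and let $f:\mathcal X\to[f_0,f_1]$. Put
$$\Delta_\kappa:=\kappa_1-\kappa_0,\qquad \Delta_f:=f_1-f_0,\qquad \Delta_L:=2\Delta_\kappa+\Delta_f .$$
For distributions $P,Q$ and a bounded function $g$, write
$$Pg:=\int g\,dP,\qquad \kappa(P,Q):=\iint\kappa\,dP\,dQ,\qquad \kappa(x,P):=\kappa(\delta_x,P).$$
These expressions extend linearly to differences of distributions. The loss is
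$$L(P):=\kappa(P,P)+Pf. \tag{1}$$
This form covers the inverse RKE mode count and, up to an additive constant, KID with a bounded kernel.

The squared maximum mean discrepancy (Gretton et al., 2012) satisfies
$$0\le\kappa(Q-P,Q-P)\le2\Delta_\kappa\le\Delta_L. \tag{2}$$
The upper bound follows by expanding. For the lower bound, draw $N$ independent samples from each of $Q$ and $P$, apply positive semidefiniteness with weights $\pm1/N$, take expectations and let $N\to\infty$.

### 3.2 Hoeffding's Inequality

Let $Z_1,\dots,Z_k$, with $k\ge0$, be independent mean-zero random variables, each taking values in an interval of length $\Delta$. Then for every $u>0$ (Hoeffding, 1963, Theorem 2),
$$\mathbb P\big(|Z_1+\dots+Z_k|>\Delta\sqrt{ku}\big)\le2e^{-2u}. \tag{3}$$

## 4 Optimal Mixtures and Tangents of the Loss

Let $P_1,\dots,P_m$ be the distributions of the models. For a probability vector $\boldsymbol\alpha$, let $P_{\boldsymbol\alpha}:=\sum_i\alpha_iP_i$. Fix a minimizer $\boldsymbol\alpha^*$ of $L(P_{\boldsymbol\alpha})$, and let $L^*$ be the minimum value.

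The *tangent* of $L$ at a distribution $P$ is the function
$$\ell_P(x):=f(x)+2\kappa(x,P)-\kappa(P,P).$$
Expanding the quadratic term shows that, for all distributions $P$ and $Q$,
$$L(Q)=Q\ell_P+\kappa(Q-P,Q-P). \tag{4}$$
By (2), the tangent lies below the loss:
$$Q\ell_P\le L(Q),\quad\text{with equality when }Q=P. \tag{5}$$
The values of $\ell_P$ lie in an interval of length $\Delta_L$, so we also have the crude bound
$$Q\ell_P\le P_{\boldsymbol\alpha^*}\ell_P+\Delta_L\le L^*+\Delta_L. \tag{6}$$

## 5 Online Selection of Optimal Mixtures – Regret Bounds

At time $t$ the learner pulls an arm $b^{(t)}\in[m]$ and receives a fresh sample $x^{(t)}\sim P_{b^{(t)}}$. As usual, we realize this process with an array of independent samples $x_{i,a}\sim P_i$, where the $a$-th pull of arm $i$ returns $x_{i,a}$ (Lattimore and Szepesvári, 2020, Section 4.6). Both algorithms begin by pulling each arm once. Ties may be broken by any measurable rule based on the history.

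We use the following notation after $t$ rounds:

- $\hat P^{(t)}$ is the empirical distribution of $x^{(1)},\dots,x^{(t)}$, and $\ell_t:=\ell_{\hat P^{(t)}}$ is the tangent there. We let $\hat P^{(0)}$ be any fixed distribution.
- $n_i^{(t)}$ is the number of samples from arm $i$.
- For $t\ge m$, $\hat P_i^{(t)}$ is the empirical distribution of those samples, and $\hat P^{(t)}_{\boldsymbol\alpha}:=\sum_i\alpha_i\hat P_i^{(t)}$.

For $t\ge m$, the exploration bonus $\boldsymbol\epsilon^{(t)}$ has entries
$$\epsilon_i^{(t)}:=\Delta_L\sqrt{\frac{\beta\log t}{2n_i^{(t)}}}+\frac{\Delta_\kappa}{n_i^{(t)}}.$$

### 5.1 Mixture-UCB-CAB

After each round $t\ge m$, this algorithm computes a probability vector
$$\boldsymbol\alpha^{(t)}\in\operatorname*{argmin}_{\boldsymbol\alpha}\Big(L\big(\hat P^{(t)}_{\boldsymbol\alpha}\big)-(\boldsymbol\epsilon^{(t)})^\top\boldsymbol\alpha\Big) \tag{7}$$
and draws $b^{(t+1)}$ from $\boldsymbol\alpha^{(t)}$.

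The first result says that the bonus covers the estimation error of every tangent taken on the observed samples. It is proved in Appendix A.1.

**Theorem 1.** *Let $\beta\ge4$ and $t\ge m\ge2$, and consider any policy that begins by pulling each arm once. With probability at least $1-16m^2/t^2$,*
$$\big|\big(\hat P^{(t)}_{\boldsymbol\alpha}-P_{\boldsymbol\alpha}\big)\ell_P\big|\le(\boldsymbol\epsilon^{(t)})^\top\boldsymbol\alpha \tag{8}$$
*holds simultaneously for all probability vectors $\boldsymbol\alpha$ and all distributions $P$ on $\{x^{(1)},\dots,x^{(t)}\}$.*

The regret bound is deduced from it in Appendix A.2.

**Theorem 2.** *Let $m\ge2$, $\beta\ge4$ and $T\ge2$. For every loss as in Section 3.1, Mixture-UCB-CAB satisfies*
$$\mathbb E\big[L(\hat P^{(T)})\big]-L^*\le\sqrt{10}\,\Delta_L\sqrt{\frac{\beta m\log T}{T}}.$$

Since $\sqrt{10}<3.17$, this implies Theorem 2 of Rezaei et al. (2025), both with its stated constant $4$ and with the constant $3.382$ reached in their appendix.

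### 5.2 Mixture-UCB-OGD

This algorithm evaluates the gradient $\mathbf h^{(t)}$ of the objective in (7) at the proportions $\alpha_i=n_i^{(t)}/t$:
$$h_i^{(t)}=2\kappa\big(\hat P_i^{(t)},\hat P^{(t)}\big)+\hat P_i^{(t)}f-\epsilon_i^{(t)}.$$
It then pulls an arm $b^{(t+1)}$ that minimizes $h_i^{(t)}$. Appendix A.3 gives the one change needed in the proof.

**Theorem 3.** *Theorem 2 also holds for Mixture-UCB-OGD.*

## 6 Conclusion and Limitations

Once the loss is linearized at the gathered samples, both Mixture-UCB algorithms can be analyzed with the tools used for ordinary UCB. Like the original theorem, our results assume bounded $\kappa$ and $f$ and require $\beta\ge4$. They do not cover non-quadratic scores such as the Fréchet inception distance, and we have not tried to optimize the constant.

## References

S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *ACM EC*, 2014. arXiv:1402.5758.

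P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

F. Bach, S. Lacoste-Julien and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*, 2017. arXiv:1702.06917.

M. Carrasco and A. Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. arXiv:2604.22140, 2026.

B. Dibaei Nia and F. Farnia. Mixture-Greedy for online generative model selection: Is UCB necessary in diversity-aware multi-armed bandits? *UAI*, 2026. arXiv:2603.21716.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

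W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

D. Jafari and F. Farnia. DAK-UCB: Diversity-aware prompt routing for LLMs and generative models. arXiv:2603.23140, 2026.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

P. Rezaei, F. Farnia and C. T. Li. Be more diverse than the most diverse: Optimal mixtures of generative models via Mixture-UCB bandit algorithms. *ICLR*, 2025. arXiv:2412.17622.

## A Appendix

### A.1 Proof of Theorem 1

The constant $\kappa(P,P)$ cancels in $(\hat P^{(t)}_{\boldsymbol\alpha}-P_{\boldsymbol\alpha})\ell_P$, so this quantity is affine in each of $\boldsymbol\alpha$ and $P$. It therefore suffices to prove (8) when $\boldsymbol\alpha$ selects a single arm and $P$ is the point mass at an observed sample.

Fix $i,j\in[m]$ and $n,c\in[t]$, and put $u:=\frac\beta2\log t-1>0$. Condition on $x_{j,c}$, and define
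$$g:=f+2\kappa(\cdot,x_{j,c}),\qquad Z_a:=g(x_{i,a})-P_ig\quad(a\in[n]).$$
Set aside one term: $Z_c$ if $j=i$ and $c\le n$, and $Z_1$ otherwise. Its absolute value is at most $\Delta_L$. Conditionally, the other $n-1$ terms are independent, have mean zero and lie in an interval of length $\Delta_L$. By (3), except with probability at most $2e^{-2u}=2e^2t^{-\beta}\le16t^{-4}$,
$$\Big|\frac1n\sum_{a=1}^nZ_a\Big|\le\frac{\Delta_L}{n}\Big(1+\sqrt{(n-1)u}\Big)\le\frac{\Delta_L}{n}\sqrt{n(1+u)}=\Delta_L\sqrt{\frac{\beta\log t}{2n}},$$
where the second inequality is Cauchy–Schwarz.

Take a union bound over the $m^2t^2$ choices of $(i,j,n,c)$. Every sample observed by time $t$ is some $x_{j,c}$ with $c\le t$, so choosing $n=n_i^{(t)}$ gives the required cases of (8). ∎

### A.2 Proof of Theorem 2

We begin with a deterministic inequality.

**Lemma 1.** *For every sequence $x^{(1)},\dots,x^{(T)}$,*
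$$T\,L(\hat P^{(T)})\le\sum_{t=0}^{T-1}\ell_t(x^{(t+1)})+\Delta_L(1+\log T).$$

*Proof.* Write $P=\hat P^{(t)}$ and $x=x^{(t+1)}$, so that $\hat P^{(t+1)}=(tP+\delta_x)/(t+1)$. By (4) and $P\ell_P=L(P)$,
$$(t+1)L(\hat P^{(t+1)})=t\,L(\hat P^{(t)})+\ell_t(x)+\frac{\kappa(\delta_x-P,\delta_x-P)}{t+1}.$$
The last term is at most $\Delta_L/(t+1)$ by (2). Sum over $t=0,\dots,T-1$. ∎

*Proof of Theorem 2.*

**One round.** Fix $t\ge m$, and drop the superscript $(t)$ from $\boldsymbol\alpha^{(t)}$, $\boldsymbol\epsilon^{(t)}$ and the empirical mixtures. By (5) and then the rule (7),
$$\hat P_{\boldsymbol\alpha}\ell_t-\boldsymbol\epsilon^\top\boldsymbol\alpha\;\le\;L(\hat P_{\boldsymbol\alpha})-\boldsymbol\epsilon^\top\boldsymbol\alpha\;\le\;L(\hat P_{\boldsymbol\alpha^*})-\boldsymbol\epsilon^\top\boldsymbol\alpha^*. \tag{9}$$

Suppose the event of Theorem 1 holds. The distribution $R:=\hat P_{\boldsymbol\alpha^*}$ is supported on the observed samples, so (8) and (5) give
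$$L(R)-\boldsymbol\epsilon^\top\boldsymbol\alpha^*=R\ell_R-\boldsymbol\epsilon^\top\boldsymbol\alpha^*\le P_{\boldsymbol\alpha^*}\ell_R\le L^*.$$
Thus the right side of (9) is at most $L^*$. Applying (8) again, now with $P=\hat P^{(t)}$, we get
$$P_{\boldsymbol\alpha}\ell_t\le\hat P_{\boldsymbol\alpha}\ell_t+\boldsymbol\epsilon^\top\boldsymbol\alpha\le L^*+2\boldsymbol\epsilon^\top\boldsymbol\alpha.$$
If the event fails, we still have $P_{\boldsymbol\alpha}\ell_t\le L^*+\Delta_L$ by (6).

Given the first $t$ rounds, $b^{(t+1)}$ has law $\boldsymbol\alpha$ and $x^{(t+1)}$ has law $P_{\boldsymbol\alpha}$. Taking expectations therefore yields
$$\mathbb E\big[\ell_t(x^{(t+1)})\big]-L^*\le2\,\mathbb E\big[\epsilon^{(t)}_{b^{(t+1)}}\big]+\frac{16m^2}{t^2}\Delta_L. \tag{10}$$

**Summing over rounds.** For $0\le t\le4m$, we bound the left side of (10) by $\Delta_L$, using (6). For $t>4m$ we use (10), noting that $\sum_{t>4m}16m^2/t^2\le4m$. Each pull of an arm raises its count by one, so
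$$\sum_{4m<t<T}\epsilon^{(t)}_{b^{(t+1)}}\le\sum_{i=1}^m\sum_{n=1}^{n_i^{(T)}}\Big(\Delta_L\sqrt{\frac{\beta\log T}{2n}}+\frac{\Delta_\kappa}{n}\Big)\le\Delta_L\sqrt{2\beta mT\log T}+m\Delta_\kappa(1+\log T).$$
Here we used $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and $\sum_i(n_i^{(T)})^{1/2}\le\sqrt{mT}$. Since $2\Delta_\kappa\le\Delta_L$, Lemma 1 now gives
$$T\Big(\mathbb E\big[L(\hat P^{(T)})\big]-L^*\Big)\le\Delta_L\Big(\sqrt{8\beta mT\log T}+(m+1)(1+\log T)+8m+1\Big). \tag{11}$$

**The constant.** Let $\rho:=\sqrt{\beta m\log T/T}$. By (5) and (6), $L(\hat P^{(T)})-L^*\le\Delta_L$ always, so we may assume $\rho<1/\sqrt{10}$. Then $T>10\beta m\log T\ge80\log2>e^4$. Hence $\log T>4$, and
$$(m+1)(1+\log T)+8m+1\le10m+\tfrac32m\log T\le4m\log T\le T\rho^2.$$
By (11), the regret is at most
$$\Delta_L\big(\sqrt8\,\rho+\rho^2\big)\le\Big(\sqrt8+\tfrac1{\sqrt{10}}\Big)\Delta_L\rho\le\sqrt{10}\,\Delta_L\rho. \qquad ∎$$

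### A.3 Proof of Theorem 3

Let $\boldsymbol\alpha=\boldsymbol\alpha^{(t)}$ put all its mass on the chosen arm $b^{(t+1)}$. The entry $h_i^{(t)}$ differs from $\hat P_i^{(t)}\ell_t-\epsilon_i^{(t)}$ by $\kappa(\hat P^{(t)},\hat P^{(t)})$, which does not depend on $i$. By the selection rule and then (5),
$$\hat P_{\boldsymbol\alpha}\ell_t-\boldsymbol\epsilon^\top\boldsymbol\alpha\;\le\;\hat P_{\boldsymbol\alpha^*}\ell_t-\boldsymbol\epsilon^\top\boldsymbol\alpha^*\;\le\;L(\hat P_{\boldsymbol\alpha^*})-\boldsymbol\epsilon^\top\boldsymbol\alpha^*.$$
The outer terms are those of (9). Appendix A.2 uses the rule (7) only to compare these two terms, so the rest of that proof applies unchanged. ∎
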